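# Are Partial Sums Enough for Noninteractive Private Learning?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Smith, Thakurta and Upadhyay showed that one round of locally private reports from $n$ users suffices to minimize a convex Lipschitz loss in $p$ dimensions with excess risk $\widetilde O\big((\varepsilon^2n)^{-1/(p+1)}\big)$. Their proof passes through private histograms, a binary tree of range counts, a reduction from convex losses to medians, and a family of random lines.**

**We give a direct proof. Users are placed along fixed rays, one user per step. Each sends a randomized bit indicating how her loss changes over her step, and the server outputs the point where the running sum of bits is lowest. The analysis is a telescoping sum and one application of Hoeffding's inequality. It recovers the theorem with an explicit constant and fewer logarithmic factors, and it does not require the loss to be convex.**

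***Keywords*—Local differential privacy, noninteractive protocols, convex optimization, randomized response.**

## I. Introduction

In the local model of differential privacy, a server learns about a population from reports that users have randomized themselves. Such a protocol is easiest to run when it is *noninteractive*, meaning that every question is fixed before any answer arrives. Optimization fits this format poorly, because methods such as gradient descent choose each query in light of earlier answers.

Smith, Thakurta and Upadhyay [9] gave a noninteractive algorithm for general convex Lipschitz losses. For error $\alpha$ it needs about $\alpha^{-(p+1)}$ users, whereas estimating the risk separately at every point of a net takes about $\alpha^{-(p+2)}$. Their algorithm has three layers: one for the median, one for univariate convex losses, and one for higher dimensions. How much of this structure does the saving require?

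**Contributions.** We reprove the main result of [9], its Theorem 10, with a single algorithm that only adds up bits. The proof uses no earlier result about privacy. It shows that the saving comes from Lipschitz continuity alone. A loss changes little over a short step, so little noise is needed to hide the change, and the independent errors of successive steps largely cancel.

### A. Background

**Differential privacy.** There are $n$ users, each holding a record from a universe $\mathcal D$. A noninteractive protocol assigns a randomizer to each user in advance and collects its output on her record.

**Definition 1** ([3, 4]). *A randomizer $Q$ is $\varepsilon$-locally differentially private ($\varepsilon$-LDP) when $\Pr[Q(d)\in E]\le e^{\varepsilon}\Pr[Q(d')\in E]$ for any records $d,d'$ and any event $E$. A noninteractive protocol is $\varepsilon$-LDP when each of its randomizers is.*

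**Risk minimization.** Throughout, $\mathcal C$ is a nonempty closed convex subset of the Euclidean unit ball of $\mathbb R^p$. The loss $\ell(\cdot\,;d)$ is 1-Lipschitz on $\mathcal C$ for every $d\in\mathcal D$. Records are drawn i.i.d. from an unknown distribution $\mathcal P$. The population risk, assumed finite, and the excess risk are

$$L(\theta)=\mathbb E_{d\sim\mathcal P}[\ell(\theta;d)],\qquad err_{\mathcal P}(\theta)=L(\theta)-\min_{\theta'\in\mathcal C}L(\theta').$$

The function $L$ is 1-Lipschitz, so $err_{\mathcal P}\le 2$ on all of $\mathcal C$.

**Range of parameters.** We take $0<\varepsilon\le1$. Any other constant bound on $\varepsilon$ is handled by running the protocol with $\varepsilon=1$. Some such bound is implicit in (1) below, whose right side would otherwise tend to zero with $n$ fixed. We also take $\varepsilon^2n\ge2$ and failure probability $0<\gamma\le1/2$, so that the base-2 logarithms in (1) are at least 1.

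**Tools.** We use two textbook facts.

1. *Projection.* The nearest-point map $\Pi:\mathbb R^p\to\mathcal C$ fixes every point of $\mathcal C$ and satisfies $\|\Pi(x)-\Pi(y)\|_2\le\|x-y\|_2$.
2. *Hoeffding's inequality, maximal form* [7, Section 2]. If $z_1,\dots,z_m\in[-1,1]$ are independent and $S_j=z_1+\dots+z_j$, then for all $t>0$,
$$\Pr\Big[\max_{j\le m}|S_j-\mathbb E S_j|\ge t\Big]\le 2e^{-t^2/(2m)}.$$

### B. Summary of Results

For convex losses normalized to vanish at the origin, Theorem 10 of [9] gives a noninteractive $\varepsilon$-LDP algorithm whose output satisfies, with probability $1-\gamma$,

$$err_{\mathcal P}(\theta_{\mathsf{priv}})=O\left(\left(\frac{\sqrt p\,\log^3(\varepsilon^2n)\log^2(1/\gamma)}{\varepsilon^2n}\right)^{1/(p+1)}\right).\tag{1}$$

The corresponding sample size for error $\alpha$ is $c^p\varepsilon^{-2}\alpha^{-(p+1)}$ up to logarithmic factors, where $c$ is about 2. We prove the following.

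**Theorem 2** (Theorem 4, informal). *For every 1-Lipschitz loss, convex or not, a noninteractive $\varepsilon$-LDP protocol with one-bit reports achieves, with probability $1-\gamma$,*

$$err_{\mathcal P}(\theta_{\mathsf{priv}})\le 22\left(\frac{\ln(\varepsilon^2n/\gamma)}{\varepsilon^2n}\right)^{1/(p+1)}.$$

*For every fixed $c>2$, error $\alpha$ is attainable with $\widetilde O(c^p\varepsilon^{-2}\alpha^{-(p+1)})$ users.*

Since $\ln(\varepsilon^2n/\gamma)\le2\log(\varepsilon^2n)\log(1/\gamma)$, this implies (1) with a constant independent of $p$. The oracle lower bounds and the other algorithms in [9] are separate results, which we do not revisit.

### C. Related Work

Smith *et al.* [9] are the source of two ideas that we keep: searching along lines through the origin, and recovering the risk on a line by integrating an estimate of its slope. They estimate the slope accurately at every point of a grid, which is the purpose of their histograms, tree and reduction to the median. Fichtenberger, Henzinger and Upadhyay [5] later revisited the median subroutine while retaining that reduction. In our protocol each slope is represented by a single noisy bit, and only the sums are accurate. All three components therefore become unnecessary.

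The closest technique outside privacy is the multi-resolution estimator of Sharifnassab, Salehkaleybar and Golestani [8] for one-shot learning with limited communication. Their users report the difference in loss between a grid point and its parent, and the server adds up averaged differences. Thus the idea of telescoping reported differences of a nonconvex Lipschitz loss is already in their work. They use a hierarchy of grids, a nonuniform random assignment of users to levels, and a bound on the number of reports each grid point receives. Their protocol is not private, and it attains the better exponent $1/p$ for $p\ge2$. For (1), we find that one step length and a fixed assignment of one user per step are enough.

Our randomizer is Warner's randomized response [11], in the form used for bounded means by Duchi, Jordan and Wainwright [2]. Locating the minimum of a cumulative sum is also a classical device in isotonic estimation [6].

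Wang *et al.* [10] obtain other noninteractive bounds, some with one-bit reports, for losses that are highly smooth or generalized linear. Dagan and Feldman [1] show that noninteractive convex optimization in high dimension requires exponentially many users in general.

## II. Noninteractive Private Learning

Call a set $U$ of unit vectors an *$r$-net* if every unit vector lies within distance $r$ of $U$. Our algorithm, PARTIAL-SUMS (Figure 1), follows one ray for each direction in such a net, projected onto $\mathcal C$. We first analyze it for an arbitrary net (Lemma 3) and then choose the net (Theorem 4).

---

**Input.** Records of $n$ users, a loss $\ell$, a privacy parameter $\varepsilon$, and an $r$-net $U$ of size $k\le n$.

**Preprocessing step.** Let $m=\lfloor n/k\rfloor$ and define
$$x_{u,j}=\Pi(ju/m)\qquad(u\in U,\ 0\le j\le m).$$
Assign a different user to each pair $(u,j)$ with $j\ge1$. Any remaining users send nothing.

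**User side computation.** User $(u,j)$, holding record $d$, computes
$$g=m\big(\ell(x_{u,j};d)-\ell(x_{u,j-1};d)\big).$$
She sends $z_{u,j}=+1$ with probability $\frac12(1+\varepsilon g/3)$, and $z_{u,j}=-1$ otherwise.

**Server side computation.** Form the sums $S_{u,j}=z_{u,1}+\dots+z_{u,j}$, with $S_{u,0}=0$. Let $(\hat u,\hat\jmath)$ be a pair minimizing $S_{u,j}$.

**Output.** $\theta_{\mathsf{priv}}=x_{\hat u,\hat\jmath}$.

Figure 1. One-Bit Noninteractive Optimization (PARTIAL-SUMS)

---

**Lemma 3.** PARTIAL-SUMS *is noninteractive and $\varepsilon$-LDP. For every $\mathcal P$, with probability at least $1-\gamma$,*

$$err_{\mathcal P}(\theta_{\mathsf{priv}})\le r+9\sqrt{\frac{\ln(2k/\gamma)}{\varepsilon^2m}}.\tag{2}$$

*Proof:* All queries are fixed in advance. Consecutive points $x_{u,j-1}$ and $x_{u,j}$ are at most $1/m$ apart, so $|g|\le1$. Changing a record therefore multiplies the probability of either report by at most $\frac{3+\varepsilon}{3-\varepsilon}\le1+\varepsilon\le e^\varepsilon$. This proves privacy.

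Given the record, a report has mean $\varepsilon g/3$. Averaging over the records and telescoping gives

$$\mathbb E S_{u,j}=\frac{\varepsilon m}{3}\Big(L(x_{u,j})-L(\Pi(0))\Big).\tag{3}$$

The reports come from different users, so they are independent. Put $t=\sqrt{2m\ln(2k/\gamma)}$. By Hoeffding's inequality and a union bound over the $k$ directions, with probability at least $1-\gamma$ every $S_{u,j}$ is within $t$ of its mean. On this event, the minimality of $S_{\hat u,\hat\jmath}$ gives $\mathbb E S_{u',j'}\le\mathbb E S_{u,j}+2t$ for the selected pair $(u',j')=(\hat u,\hat\jmath)$ and every $(u,j)$. By (3),

$$L(\theta_{\mathsf{priv}})\le L(x_{u,j})+\frac{6t}{\varepsilon m}\qquad\text{for all }(u,j).\tag{4}$$

Write a minimizer of $L$ as $\theta^*=sv$, with $s\in[0,1]$ and $v$ a unit vector. Choose $u\in U$ within $r$ of $v$, and choose $j$ with $|j/m-s|\le1/(2m)$. Since $\Pi(\theta^*)=\theta^*$,

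$$L(x_{u,j})-L(\theta^*)\le\|x_{u,j}-\theta^*\|_2\le\|ju/m-sv\|_2\le r+\frac1{2m}.$$

Together with (4), this yields

$$err_{\mathcal P}(\theta_{\mathsf{priv}})\le r+\frac1{2m}+6\sqrt2\,\sqrt{\frac{\ln(2k/\gamma)}{\varepsilon^2m}}.$$

The last square root is at least $1/m$, and $\frac12+6\sqrt2<9$, so (2) follows. ∎

It remains to count directions and choose $r$.

**Theorem 4.** *Let $\mathcal C$ be a nonempty closed convex subset of the unit ball of $\mathbb R^p$, and let $\ell:\mathcal C\times\mathcal D\to\mathbb R$ be 1-Lipschitz in its first argument. Let $\varepsilon\in(0,1]$ and $\gamma\in(0,1/2]$. Each of the following guarantees is achieved by a noninteractive $\varepsilon$-LDP protocol with one-bit reports, for every distribution $\mathcal P$ and with probability at least $1-\gamma$.*

1. *If $\varepsilon^2n\ge2$, then*
$$err_{\mathcal P}(\theta_{\mathsf{priv}})\le22\left(\frac{\ln(\varepsilon^2n/\gamma)}{\varepsilon^2n}\right)^{1/(p+1)}.$$
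2. *If $\alpha\in(0,1]$, then $err_{\mathcal P}(\theta_{\mathsf{priv}})\le\alpha$ provided that, for an absolute constant $K$,*
$$n\ge K\,\frac{p^4\,2^p\ln(2/(\alpha\gamma))}{\varepsilon^2\alpha^{p+1}}.$$

*Proof:* We use the standard packing bound for the sphere, proved here for completeness.

**Claim 5.** *For $0<r\le1$ there is an $r$-net of size $k\le2p(2/r)^{p-1}$.*

*Proof:* For $p=1$, take $\{-1,1\}$. For $p\ge2$, let $\omega_q$ be the volume of the unit ball of $\mathbb R^q$. Consider any set of unit vectors with pairwise distances greater than $r$. The caps of angular radius $\arcsin(r/2)$ around them are disjoint. Each cap projects orthogonally onto a $(p-1)$-dimensional ball of radius $r/2$, so its area is at least $\omega_{p-1}(r/2)^{p-1}$. The sphere has area $p\,\omega_p\le2p\,\omega_{p-1}$, because the unit ball fits in a cylinder of radius 1 and height 2. Hence the set has at most $2p(2/r)^{p-1}$ elements. A maximal such set is an $r$-net. ∎

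For part 1, let $\Lambda=\ln(\varepsilon^2n/\gamma)>1$ and $\delta=(\Lambda/(\varepsilon^2n))^{1/(p+1)}$. If $\delta\ge1/11$, any point of $\mathcal C$ has error at most $2\le22\delta$. Otherwise, run PARTIAL-SUMS with the net of Claim 5 for $r=4\delta$. Since $p\le2^{p-1}$,

$$k\le2\delta^{1-p}=\frac{2\delta^2\varepsilon^2n}{\Lambda}.$$

In particular $2k\le\varepsilon^2n\le n$. Therefore $\ln(2k/\gamma)\le\Lambda$ and $m\ge n/(2k)\ge\Lambda/(4\delta^2\varepsilon^2)$. By (2), the error is at most $4\delta+18\delta=22\delta$.

For part 2, take $r=p\alpha/(p+1)$, so that $k\le2ep(2/\alpha)^{p-1}$. The right side of (2) is at most $r+\alpha/(p+1)=\alpha$ once

$$n\ge k\left\lceil\frac{81(p+1)^2\ln(2k/\gamma)}{\varepsilon^2\alpha^2}\right\rceil.$$

Since $\ln(2k/\gamma)=O\big(p\ln(2/(\alpha\gamma))\big)$, the stated number of users suffices. ∎

**Remark 1.** *When $p=1$, the set $\{-1,1\}$ is a $0$-net, and Lemma 3 gives error $O\big(\sqrt{\ln(1/\gamma)/(\varepsilon^2n)}\big)$. This removes the factors of $\log(\varepsilon^2n)$ from the one-dimensional risk bound of [9]. For constant $\gamma$ it matches the order of the lower bound of Duchi et al. [2].*

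## III. Conclusions

The noninteractive guarantee of [9] follows from the identity (3): the partial sums of the users' bits are unbiased estimates of the risk, up to a common shift and scale. Each ray needs about $\varepsilon^{-2}\alpha^{-2}$ users, the cost of estimating a single mean, and about $\alpha^{-(p-1)}$ rays pass within $\alpha$ of every point. The product of these two numbers explains the exponent $p+1$. We do not claim that this exponent is optimal for $p\ge2$. The argument makes no use of the convexity of the loss or of the multiple scales in [8].
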